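# What Pairwise Distances Can Defend: Exact Breakdown Points for Quantity-Aware Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many defenses for federated learning (FL) weight the clients using only the pairwise distances between their updates and their reported quantities, i.e., local sample sizes. Particular defenses of this kind have been attacked. In this paper, we ask what the best one can do. For every $1\le p<\infty$, we determine the threshold ratio of malicious clients below which a rule based on $L^p$ distances can make its error negligible compared with that of a single client. The result holds for $n$ clients with Gaussian updates in dimension $d\ge n^{2+\beta}$, for any $\beta>0$. The threshold is $1/2$ for $p=2$ and $0$ for $p>2$. For $1\le p<2$, it is $(\pi_1+\pi_2)/2$, where $\pi_1$ and $\pi_2$ are the frequencies of the two most common reported quantities. A polynomial-time rule, FedLead, attains this last threshold without knowing the number of malicious clients. Above it, an attacker can bias the aggregate while making different sets of malicious clients produce exactly the same distances.

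## 1 Introduction

In federated learning, a server trains a model by combining updates that clients compute on their private data. FedAvg [1] weights each update by the *quantity* of its client. Since quantities are self-reported, a malicious client can forge both its update and its weight [2, 3].

Yi et al. [3] propose FedRA to defend against such attacks. It scores the clients from their quantities and the pairwise $L^1$ distances between their updates, estimates how many are malicious, and averages the rest. Its error bound does not depend on the forged quantities, provided that they are not too large. However, the bound is never smaller than $\|\boldsymbol\sigma\|_1$, the noise level of one client.

This raises a question about the information that FedRA uses. *If a server sees only the table of pairwise distances and the reported quantities, how many malicious clients can it tolerate while still benefiting from averaging?*

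The answer depends on both the distance and the quantities. With at most two distinct quantities, $L^1$ distances tolerate any malicious ratio below $1/2$, as Euclidean distances do. With $L\ge2$ equally common quantities, their threshold is $1/L$. The reason is that $L^1$ distances can verify that two groups of updates have the same coordinate distributions. Benign clients with different quantities have different distributions, and an attacker can hide a shift of the mean inside this difference.

Our contributions are as follows:

- We determine the exact breakdown point of $L^p$-distance rules for every finite $p\ge1$ and every distribution of reported quantities (Theorem 1). The case $p=2$ follows from known methods. To our knowledge, all other cases are new.
- We propose FedLead, which attains the threshold for $1\le p<2$. From the same $L^1$ table as FedRA, it achieves error $O(\|\boldsymbol\sigma\|_1\sqrt{\ln n/n})$ below the threshold (Proposition 1).
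- We construct attacks that defeat every $L^p$-distance rule above the threshold, including rules with unlimited computation and precision (Proposition 2).

## 2 Related Works

### 2.1 Distance-based Defenses and Attacks

Krum and mKrum [4] select updates that are close to their neighbors, and FedRA [3] adapts this idea to unequal quantities. Secure protocols such as BREA [5] let the server compute pairwise distances while hiding the individual updates.

The closest earlier work is that of El Mhamdi et al. [6]. They show that rules which *minimize* $L^p$ distances leave an attacker a margin of order $d^{1/p}$. The LIE attack [7] exploits a related weakness. These attacks leave a conspicuous distance table, since the malicious updates coincide. They therefore do not limit what other rules can learn from the table.

### 2.2 High-dimensional Robust Aggregation

Spectral methods remove the polynomial dependence of the adversarial error on the dimension [8, 9]. One such method is SMEA [10], which averages the subset whose covariance has the smallest top eigenvalue. It can be computed from Euclidean distances, and we use it for $p=2$. Its analysis does not carry over to $L^1$ distances, which do not determine the covariance spectrum.

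### 2.3 Interpoint Distances

The kernel $|x-y|^p$ has negative type exactly when $p\le2$ [11]. This underlies the energy distance [12]. Zhu and Shao [13] show that $L^1$ distances detect differences between coordinate marginals in high-dimensional two-sample tests. Our upper bound applies this idea to adversarial data. Our lower bound perturbs a Gaussian density on a compact set to match finitely many statistics, a standard device in robust statistics [14].

## 3 Problem Definition

We consider one round with $n$ clients, of which $m$ are malicious. Client $i$ reports a positive integer $q^i$ and an update $\mathbf g^i\in\mathbb R^d$. A benign update is the average of $q^i$ sample gradients. All sample gradients are IID with mean $\boldsymbol\mu$, which the server wants to estimate.

Fix $1\le p<\infty$. The *table* is the matrix $D_{ij}=\|\mathbf g^i-\mathbf g^j\|_p^p$. An **$L^p$-distance rule** maps the table and the reported quantities to weights $w_i\ge0$ with $\sum_iw_i=1$, and outputs $\hat{\mathbf g}=\sum_iw_i\mathbf g^i$. It may be randomized. It may also know an upper bound on $m$ and the gradient distribution up to translation. FedRA is an $L^1$-distance rule, and Krum and SMEA are $L^2$-distance rules. Coordinate-wise rules, such as the median, are outside this class.

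The *class* $V_q$ is the set of clients that report $q$. We write $n_1\ge n_2$ for the sizes of the two largest classes, with $n_2=0$ if there is only one class.

In the **Gaussian setting**, sample gradients follow $\mathcal N(\boldsymbol\mu,I_d)$, $n\to\infty$, and $d\ge n^{2+\beta}$ for a fixed $\beta>0$. Moreover, $|V_q|/n\to\pi(q)$ for every $q$, where $\pi$ is a fixed probability distribution on the positive integers. Its masses in decreasing order are $\pi_1\ge\pi_2\ge\cdots$, padded with zeros.

## 4 Threat Model

**Attacker's Objective.** The attacker wants to keep $\|\hat{\mathbf g}-\boldsymbol\mu\|_p$ comparable to the error of a single benign client.

**Attacker's Knowledge.** As in [4, 6], the attacker knows the gradient distribution and sees the benign updates. This is more than the experimental attacker of [3] knows. Remark 2 discusses an attacker that sees no benign update.

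**Attacker's Capability.** The reported quantities and the malicious set are fixed before the data are drawn. Any $m$ of the reports may be forged, so we take the worst case over malicious sets. Malicious updates are arbitrary.

## 5 Two Weaknesses of $L^1$ Defenses

### 5.1 Equal Quantities

Consider the Gaussian setting with all quantities equal to $1$ and $m=\lfloor\varepsilon n\rfloor$, where $0<\varepsilon<1/2$. Following [7], let every malicious client submit $\boldsymbol\mu+\frac12\mathbf 1$. Its expected distance to a benign client is at most $\sqrt5/2\approx1.118$ per coordinate, while two benign clients are at distance about $1.128$. FedRA in its fixed-ratio form therefore selects every malicious client, and its $L^1$ error is at least $(\varepsilon/2-o(1))d$. This weakness comes from the score, and FedLead removes it.

### 5.2 Unequal Quantities

The second weakness comes from the table itself. Let the coordinates of a sample gradient be independent uniform signs, and take three equally large classes with quantities $1,2,3$. Suppose that one class is malicious and draws its coordinates independently from the law below.

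| Forged class | Values | Probabilities | Mean | Expected distance to classes 1, 2, 3 |
|---|---|---|---|---|
| 1 | $-1,\ 0,\ \frac54$ | $\frac14,\ \frac14,\ \frac12$ | $\frac38$ | $1,\ 1,\ 1$ |
| 2 | $-1,\ \frac13,\ 1$ | $\frac14,\ \frac12,\ \frac14$ | $\frac16$ | $1,\ \frac34,\ \frac34$ |
| 3 | $-1,\ 0,\ 1$ | $\frac{2-\sqrt2}8,\ \frac12,\ \frac{2+\sqrt2}8$ | $\frac{\sqrt2}4$ | $1,\ \frac34,\ \frac58$ |

The last column is exactly what a benign class would give. The expected table therefore does not reveal which class is biased, although some class must receive weight at least $1/3$. Proposition 2 turns this observation into an exact impossibility result for Gaussian updates.

## 6 Methodology

FedLead has two components. A conflict graph marks the pairs in a class that are either too far apart or too close together. A lead scorer then finds a nearly equidistant group that outnumbers its rivals by the largest margin.

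### 6.1 Conflict Graph

In high dimension, benign clients with the same quantity are nearly equidistant. Fix a tolerance $\eta\in(0,1/2]$. For a class $V$ and a scale $r\ge0$, the graph $G(V,r)$ joins distinct $i,j\in V$ when $D_{ij}\notin[r,(1+\eta)r]$.

### 6.2 Lead Scorer

The *lead* $\ell_q$ of a nonempty class is its number of benign members minus its number of malicious members. Define
$$\Gamma=\max_q\ell_q+\min_q\ell_q .$$
This is the best benign lead minus the best malicious lead.

**Lemma 1.** *If $m<(n_1+n_2)/2$, then $\Gamma\ge(n_1+n_2)/2-m$.*

Lemma 1 is proved in Appendix A.4. It suggests following the group with the largest apparent lead. For each conflict graph $G$, we compute two objects.

The first is an independent set $I(G)$ maximizing $|I|-|N(I)|$, where $N(I)$ is the set of neighbors of $I$. To find it, maximize $2\sum_ix_i-|V|$ over $x\in[0,1]^V$ subject to $x_i+x_j\le1$ on edges. The vertices of this polytope are half-integral [15], and we take $I(G)=\{i:x_i=1\}$ at an optimal vertex. This set is optimal because any independent set $I$ gives a feasible point of value $|I|-|N(I)|$, equal to $1$ on $I$, $0$ on $N(I)$ and $1/2$ elsewhere.

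The second is an integer $\vartheta(G)$ satisfying
$$\text{independence number of }G\ \le\ \vartheta(G)\ \le\ \text{clique cover number of }G. \tag{1}$$
The Lovász number satisfies these inequalities [16] and can be approximated within $1/4$ in polynomial time [17]. Rounding the approximation to the nearest integer gives $\vartheta(G)$. Its role is to reject a wrong scale $r$.

**Algorithm 1: FedLead**

1. For every class $V$ and every $r\in\{D_{ij}:i,j\in V,\ i\ne j\}$, form $G=G(V,r)$.
2. Give $G$ the score $\min\{|I(G)|-|N(I(G))|,\ 2\vartheta(G)-|V|\}$.
3. Select a graph with the highest score, and output the average of the updates in $I(G)$.

If there is no graph or the selected set is empty, the rule outputs the plain average. It examines at most $n^2$ graphs and uses neither $m$ nor the gradient distribution.

## 7 Theoretical Analysis

### 7.1 Definitions and Assumptions

**Definition 1** (Breakdown point). In the Gaussian setting, a sequence of rules *tolerates* $\varepsilon$ if $\|\hat{\mathbf g}-\boldsymbol\mu\|_p/d^{1/p}\to0$ in probability for every sequence of means and attacks with $m\le\varepsilon n$. The breakdown point $\varepsilon_p^*(\pi)$ is the supremum of the ratios tolerated by $L^p$-distance rules.

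**Definition 2** (Concentration event). The event $\Omega_\eta$ holds if, within each class, the largest $D_{ij}$ between distinct benign clients is at most $1+\eta$ times the smallest.

**Assumption 1** (Sub-exponential gradients). The $k$-th coordinate $X_k$ of a sample gradient satisfies $\mathbb E e^{t(X_k-\mu_k)}\le e^{t^2\sigma_k^2/2}$ for $|t|\le1/\sigma_k$.

Assumption 1 follows from the corresponding assumption in [3]. We write $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_d)$.

### 7.2 FedLead Is Robust below the Threshold

**Lemma 2.** *Suppose that $\Gamma\ge3$ and $\Omega_\eta$ holds. Let $I$ be the selected set and $B$ the set of benign members of its class. There are $H\subseteq B$ and $\rho\ge0$ such that $|I|,|H|\ge\Gamma/2$ and*
$$\rho\le D_{ij}\le(1+7\eta)\rho$$
*whenever the distinct clients $i,j$ both lie in $I\cup H$ or both lie in $B$.*

Lemma 2 is proved in Appendix A.5. The set $I$ may contain malicious clients, but the next result shows that they cannot move its average far.

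**Proposition 1.** *Let $1\le p<2$ and $\Gamma\ge3$, and suppose that Assumption 1 holds. Put $\delta=\sqrt{\eta+1/\Gamma}$, and let $\hat q$ be the quantity of the selected class. Then FedLead satisfies*
$$\mathbb E\Big[\sqrt{\hat q}\,\|\hat{\mathbf g}-\boldsymbol\mu\|_p\,\mathbb I(\Omega_\eta)\Big]\le C_p\,\frac n\Gamma\,\|\boldsymbol\sigma\|_p\cdot\begin{cases}\delta\sqrt{\ln(e/\delta)},&p=1,\\ \delta^{2-2/p},&1<p<2,\end{cases}$$
*where $C_p$ depends only on $p$.*

Proposition 1 is proved in Appendix A.1. In the Gaussian setting, $\Omega_{1/n}$ has probability $1-o(1)$. If $\Gamma$ is of order $n$, the $L^1$ error is therefore $O_P(d\sqrt{\ln n/n})$. When the average quantity is bounded, this is within a factor $O(\sqrt{\ln n})$ of FedAvg without any attack.

### 7.3 No Rule Is Robust above the Threshold

For signed measures on $\mathbb R$, write $\Phi(P,P')=\iint|x-y|^p\,P(dx)P'(dy)$. Let $\gamma_q=\mathcal N(0,1/q)$. A probability law is *regular with base $q$* if its density is positive and differs from that of $\gamma_q$ by a continuous, compactly supported function.

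The attack has two steps. The first finds a biased law with the correct expected distances.

**Lemma 3.** *Fix $q$. In each of the following cases, there is a regular law $P$ with base $q$ and positive mean such that $\Phi(P,P)=\Phi(\gamma_q,\gamma_q)$ and $\Phi(P,\nu)=\Phi(\gamma_q,\nu)$ for all $\nu\in\mathcal F$.*

*(a) $1\le p<2$, and $\mathcal F$ is a finite set of regular laws with bases different from $q$.*

*(b) $p>2$, and $\mathcal F=\{\gamma_1,\gamma_2,\dots\}$.*

Matching expectations is not enough, since a rule can also read the fluctuations of the table. The second step removes this information.

**Lemma 4.** *Let $d\ge n^{2+\beta}$ and $\mathcal M\subseteq\{1,\dots,n\}$. Let $\mathbf x^1,\dots,\mathbf x^n$ be independent, where $\mathbf x^i$ has IID coordinates with law $\nu_i$ from a fixed finite set of regular laws. With probability $1-o(1)$, the following holds for every symmetric array $T$ satisfying*
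$$|T_{ij}-d\,\Phi(\nu_i,\nu_j)|\le n^{\beta/8}\sqrt d\qquad(i\ne j).$$
*There are vectors $\mathbf g^i$ with $\|\mathbf g^i-\mathbf x^i\|_\infty\le n^{-\beta/4}$, and with $\mathbf g^i=\mathbf x^i$ for $i\notin\mathcal M$, such that $\|\mathbf g^i-\mathbf g^j\|_p^p=T_{ij}$ for every pair $i\neq j$ that meets $\mathcal M$.*

Lemmas 3 and 4 are proved in Appendices A.6 and A.7.

**Proposition 2.** *In the Gaussian setting, suppose that either $1\le p<2$ and $\varepsilon>(\pi_1+\pi_2)/2$, or $p>2$ and $\varepsilon>0$. There is $c=c(p,\pi,\varepsilon)>0$ such that, for all large $n$ and every $L^p$-distance rule, some attack with $m\le\varepsilon n$ gives*
$$\Pr\big(\|\hat{\mathbf g}-\boldsymbol\mu\|_1\ge cd\big)\ge c .$$

Proposition 2 is proved in Appendix A.2.

### 7.4 The Exact Breakdown Point

**Theorem 1.** *For every distribution $\pi$ of reported quantities,*
$$\varepsilon_p^*(\pi)=\begin{cases}(\pi_1+\pi_2)/2,&1\le p<2,\\ 1/2,&p=2,\\ 0,&2<p<\infty.\end{cases}$$
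*For $1\le p<2$, FedLead with $\eta=1/n$ tolerates every ratio below the breakdown point.*

Theorem 1 is proved in Appendix A.3.

**Remark 1.** For $p<2$, the loss comes from the attacker's freedom to choose its classes. Suppose instead that a uniformly random $\varepsilon$-fraction of the clients is corrupted, with $\varepsilon<1/2$, and must report true quantities. Then $\Gamma\ge(1-2\varepsilon)\pi_1n-o_P(n)$, and FedLead succeeds for every $\pi$.

**Remark 2.** The attacker reads benign updates only to apply Lemma 4. Without this step, the tables in the proof of Proposition 2 still agree up to relative error $o(1/n)$. Hence, against rules that must tolerate arbitrary relative errors of size $1/n$ in the table, the lower bound holds for an attacker that sees no benign update.

## 8 Conclusion

In this paper, we determine the ratio of malicious clients that can be tolerated in one round using only $L^p$ distances and reported quantities. For the $L^1$ distances of FedRA, it is half the combined frequency of the two most common quantities, and FedLead attains it. A server that wants breakdown point $1/2$ should use Euclidean distances, or use $p<2$ and prescribe at most two batch sizes. We leave open the threshold in lower dimension, and the threshold for exact tables when the attacker sees no benign update.

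## A Theoretical Proofs

We use two standard facts.

**Energy.** Let $1\le p<2$, and let $\lambda$ be a finite signed measure with total mass zero and finite $p$-th absolute moment. Then [12]
$$\mathcal E(\lambda):=-\Phi(\lambda,\lambda)=c_p\int_{\mathbb R}\frac{|\hat\lambda(t)|^2}{|t|^{1+p}}\,dt,\qquad c_p>0, \tag{2}$$
where $\hat\lambda$ is the Fourier transform. In particular, $\mathcal E(\lambda+\lambda')\le2\mathcal E(\lambda)+2\mathcal E(\lambda')$, and $\mathcal E(\lambda)=0$ only if $\lambda=0$. For $p=1$, identifying laws with their distribution functions, $\mathcal E(G-F)=2\int(G-F)^2$ and $\Phi(F,F)=2\int F(1-F)$.

**Concentration.** Consider $O(n^2)$ sums, each of $d$ IID terms whose law belongs to a fixed finite set of laws with all moments finite. With probability $1-o(1)$,
$$\text{every sum is within }n^{\beta/8}\sqrt d\text{ of its mean.} \tag{3}$$
Indeed, each sum has $2k$-th central moment $O_k(d^k)$. Markov's inequality with $k>8/\beta$ and a union bound give (3).

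### A.1 Proof of Proposition 1

*Proof.* Work on $\Omega_\eta$, and take $I,H,B,\rho$ from Lemma 2. Let $F_k^S$ be the empirical law of the $k$-th coordinate over a set $S$, and let $\bar{\mathbf g}$ be the average over $B$. Put $\mathbf s=\boldsymbol\sigma/\sqrt{\hat q}$.

*Step 1: the empirical laws are close.* Let $(S,S')$ be $(I,H)$ or $(H,B)$. Let $u,u'$ be their uniform weight vectors, and put $v=u-u'$. On $S\cup S'$ we have $D=\rho(\mathbf 1\mathbf 1^\top-\mathrm{Id})+R$ with $0\le R_{ij}\le7\eta\rho$. Since the entries of $v$ sum to zero,
$$\sum_k\mathcal E(F_k^S-F_k^{S'})=-v^\top Dv\le\rho\|v\|_2^2+2u^\top Ru'\le\rho\Big(\frac4\Gamma+14\eta\Big).$$
Combining the two pairs gives
$$\sum_k\mathcal E(F_k^I-F_k^B)\le56\rho\delta^2. \tag{4}$$

*Step 2: the means are close when $p=1$.* For $F,G\in[0,1]$ and $\Delta=G-F$, we claim that
$$|\Delta|\le G(1-G)-F(1-F)+\Delta^2+2\min\{|\Delta|,F,1-F\}. \tag{5}$$
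The first three terms on the right sum to $\Delta(1-2F)$. By symmetry, assume $F\le1/2$. If $\Delta\ge0$, then $|\Delta|-\Delta(1-2F)=2F\Delta\le2\min\{\Delta,F\}$. If $\Delta<0$, this difference is at most $2|\Delta|$, and $|\Delta|\le F$. This proves (5).

Apply (5) to the distribution functions $G=F_k^I$ and $F=F_k^B$, integrate over the real line, and sum over $k$. By Lemma 2, the first two terms contribute at most
$$\tfrac12\big[(1+7\eta)\rho-(1-1/|B|)\rho\big]\le4\rho\delta^2.$$
By (4), the third contributes at most $28\rho\delta^2$. For the last term, put $\Lambda=\ln(e/\delta)$. On the windows $|t-\mu_k|\le\Lambda s_k$, bound the minimum by $|\Delta|$ and use Cauchy–Schwarz. Outside them, bound it by the tail of $F$. Since a difference of means is at most $\int|\Delta|$, we obtain
$$\|\hat{\mathbf g}-\bar{\mathbf g}\|_1\le32\rho\delta^2+2\delta\sqrt{56\Lambda\rho\|\mathbf s\|_1}+\frac2{|B|}\sum_{i\in B}\sum_k\big(|g_k^i-\mu_k|-\Lambda s_k\big)_+. \tag{6}$$

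*Step 3: the means are close when $1<p<2$.* Fix $j\in H$, and for this step translate all updates so that $\mathbf g^j=0$. Let $\lambda_k=F_k^I-F_k^B$ and $b_k=\hat g_k-\bar g_k$. Let $M_k$ be the sum of the $p$-th absolute moments of $F_k^I$ and $F_k^B$. Lemma 2 gives $\sum_kM_k\le9\rho$.

Suppose $b_k\ne0$, so that $M_k>0$. Since $|e^{\mathrm ix}-1-\mathrm ix|\le2|x|^p$,
$$|\hat\lambda_k(t)|\ge|tb_k|-2|t|^pM_k\ge\tfrac12|tb_k|\qquad\text{for }|t|\le t_k:=\Big(\frac{|b_k|}{4M_k}\Big)^{1/(p-1)}.$$
By (2), $b_k^2t_k^{2-p}\le C_p\mathcal E(\lambda_k)$. This rearranges to $|b_k|^p\le C_p\mathcal E(\lambda_k)^{p-1}M_k^{2-p}$, which also holds if $b_k=0$. Hölder's inequality and (4) give
$$\|\hat{\mathbf g}-\bar{\mathbf g}\|_p\le C_p\,\rho^{1/p}\delta^{2-2/p}. \tag{7}$$

*Step 4: expectations.* Fix a class with quantity $q$ and benign set $B$ of size at least $\Gamma/2$, and now put $\mathbf s=\boldsymbol\sigma/\sqrt q$. In (6) and (7), replace $\rho$ by the table entry $\rho_q$ of two fixed members of $B$. If this class is selected, then $\rho_q\ge\rho$, so the bounds remain valid. They now depend only on the updates in $B$.

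Assumption 1 gives $\mathbb E\exp(|g_k^i-\mu_k|/s_k)\le4$ for $i\in B$. The same holds for $\bar g_k$ with scale $s_k/\sqrt{|B|}$. Therefore,
$$\mathbb E\rho_q\le C\|\mathbf s\|_p^p,\qquad\mathbb E\big(|g_k^i-\mu_k|-\Lambda s_k\big)_+\le4s_ke^{-\Lambda},\qquad\mathbb E\|\bar{\mathbf g}-\boldsymbol\mu\|_p\le C\delta\|\mathbf s\|_p.$$
Since $\delta\le1$, Jensen's inequality shows that this class contributes at most the claimed bound without the factor $n/\Gamma$. At most $2n/\Gamma$ classes have $\Gamma/2$ or more benign members. Summing over them completes the proof. ∎

### A.2 Proof of Proposition 2

*Proof.* Take $\boldsymbol\mu=0$. We construct a bounded number of scenarios on one probability space, all with the same table.

*Scenarios for $1\le p<2$.* Let $q_l$ be the quantity with mass $\pi_l$. Choose a finite $L\ge1$, at most the size of the support of $\pi$, such that
$$\sum_{l>L}\pi_l<\varepsilon-(\pi_1+\pi_2)/2.$$
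Let $R$ be the set of clients outside $V_{q_1},\dots,V_{q_L}$. Partition the clients into groups $A_0,\dots,A_L$ as follows:
$$A_0\subseteq V_{q_1}\text{ with }\frac{|A_0|}n\to\frac{\pi_1-\pi_2}2,\qquad A_1=(V_{q_1}\setminus A_0)\cup R,\qquad A_l=V_{q_l}\quad(l\ge2).$$
Put $q_0=q_1$.

In scenario $1$, the *skewed set* is $S=A_1$. In scenario $l\in\{0,\dots,L\}\setminus\{1\}$, it is $S=A_0\cup A_l$. The malicious set is always $S\cup R$. Its limiting ratio is at most $(\pi_1+\pi_2)/2+\sum_{l>L}\pi_l<\varepsilon$.

Use Lemma 3(a) to choose $P_1$ with base $q_1$ and $\mathcal F=\{\gamma_{q_2},\dots,\gamma_{q_L}\}$, and put $P_0=P_1$. For $l\ge2$, choose $P_l$ with base $q_l$ and
$$\mathcal F=\{P_1\}\cup\{\gamma_{q_k}:1\le k\le L,\ k\ne l\}.$$
In particular, $\Phi(P_l,P_1)=\Phi(\gamma_{q_l},P_1)=\Phi(\gamma_{q_l},\gamma_{q_1})$.

For $i\in A_l$, independently draw $\mathbf y^i\sim\gamma_{q_l}^{\otimes d}$. These vectors are shared by all scenarios. In a given scenario, let $\mathbf x^i=\mathbf y^i$ for $i\notin S$, and draw a fresh $\mathbf x^i\sim P_l^{\otimes d}$ for $i\in S\cap A_l$. Benign clients submit $\mathbf y^i$, which has the correct law.

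Let $\kappa=\Phi(P_1,\gamma_{q_1})-\Phi(\gamma_{q_1},\gamma_{q_1})$, and define the common target
$$T_{ij}=\|\mathbf y^i-\mathbf y^j\|_p^p+\kappa d\;\mathbb I(\text{one of }i,j\text{ is in }A_0\text{ and the other is in }A_1).$$
Each scenario skews exactly one of $A_0$ and $A_1$, and at most one other group. By the choice of the laws $P_l$, we therefore have $\mathbb ET_{ij}=\mathbb E\|\mathbf x^i-\mathbf x^j\|_p^p$ for all pairs. Benign pairs already satisfy $D_{ij}=T_{ij}$.

The attacker can compute $T$, because it sees the benign $\mathbf y^i$ and draws the others itself. By (3) and Lemma 4, with probability $1-o(1)$ it can adjust the malicious $\mathbf x^i$ so that the whole table equals $T$. If this fails, it submits them unchanged.

*Scenarios for $p>2$.* Choose $L$ with $\sum_{l>L}\pi_l<\varepsilon/2$, and define $R$ as before. Split each $V_{q_l}$, $l\le L$, into a bounded number of groups of size at most $\varepsilon n/2$, each with base $q_l$. Let $R$ be one more group, with base $q_1$. Each scenario skews one group using Lemma 3(b), and the malicious set is that group together with $R$. The construction above applies with $\kappa=0$.

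*The error.* In both cases, there are $K=O(1)$ groups, and each is skewed in some scenario. Give the rule the same random seed in all scenarios. With probability $1-o(1)$, it chooses the same weights in all of them, and some group receives weight at least $1/K$. Hence one fixed group receives such weight with probability at least $1/K-o(1)$.

Consider a scenario that skews this group, and let $b>0$ be the smallest mean of the skewed laws. By (3) and Lemma 4, the coordinate average of $\mathbf g^i$ is at least $b-o(1)$ on this group and at least $-o(1)$ elsewhere, uniformly in $i$. Thus
$$\|\hat{\mathbf g}\|_1\ge\sum_k\hat g_k\ge(b/K-o(1))d$$
with probability at least $1/K-o(1)$. ∎

### A.3 Proof of Theorem 1

*Proof.* Since $\|v\|_p/d^{1/p}\ge\|v\|_1/d$, Proposition 2 gives the required upper bounds on $\varepsilon_p^*$ for $p\ne2$. The plain average tolerates $\varepsilon=0$, which settles $p>2$.

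Let $p<2$ and $\varepsilon<(\pi_1+\pi_2)/2$. By Lemma 1, $\Gamma$ is of order $n$. For benign $i,j\in V_q$, the variable $q^{p/2}D_{ij}$ is a sum of $d$ IID terms whose law does not depend on $q$. Since $n^{\beta/8}/\sqrt d=o(1/n)$, (3) gives $\Pr(\Omega_{1/n})\to1$. Proposition 1, Markov's inequality and $\hat q\ge1$ show that FedLead tolerates $\varepsilon$.

Let $p=2$ and $\varepsilon<1/2$. We recall the argument for SMEA [10]. Let $\xi(S)$ be the top eigenvalue of the empirical covariance on $S$. The table determines the centered Gram matrix, and hence $\xi(S)$. Average over a set $S$ of size $n-\lfloor\varepsilon n\rfloor$ minimizing $\xi(S)$.

Fix a benign set $B$ of the same size, so that $|S\cap B|\ge(1-2\varepsilon)n$. By Cauchy–Schwarz, the means over $S$ and $B$ are both within $\sqrt{\xi(B)/(1-2\varepsilon)}$ of the mean over $S\cap B$. An $n\times d$ standard Gaussian matrix has operator norm $O_P(\sqrt d)$, so $\xi(B)=O_P(d/n)$. The error is therefore $O_P(\sqrt{d/n})$.

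Finally, let $\varepsilon>1/2$. Let half of the clients sample with mean $0$ and the rest with mean $\mathbf 1$. Either half may be malicious, and no output is within $o(\sqrt d)$ of both means. ∎

### A.4 Proof of Lemma 1

*Proof.* With one class, $\Gamma=2(n-2m)$, which suffices. Otherwise, let the two largest classes have $m_1$ and $m_2$ malicious members. Their leads sum to $n_1+n_2-2(m_1+m_2)$.

If one of them has the minimum lead, then $\Gamma$ is at least this sum, and so $\Gamma\ge n_1+n_2-2m$. If another class, with $m_3$ malicious members, has the minimum lead, then
$$\Gamma\ge\tfrac12(n_1+n_2)-(m_1+m_2)-m_3\ge\tfrac12(n_1+n_2)-m.\qquad∎$$

### A.5 Proof of Lemma 2

*Proof.* A class with the maximum lead $\ell_{\max}\ge\Gamma/2$ has at least two benign members. Take $r$ to be the smallest table entry between them. On $\Omega_\eta$, the benign members form an independent set whose neighbors are all malicious. By (1), this graph has score at least $\ell_{\max}$.

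Now let $G(V,r)$ be the selected graph, and let $V$ have $h=|B|$ benign and $f$ malicious members. Then
$$\text{score}\ge\ell_{\max}\ge\Gamma+f-h. \tag{8}$$
In particular, $|I|\ge\ell_{\max}\ge\Gamma/2$.

Suppose that all distinct members of $B$ are adjacent. Then $f+1$ cliques cover $V$, and (1) bounds the score by $f-h+2$. This contradicts (8). Hence some benign pair has its entry in $[r,(1+\eta)r]$. Put $\rho=r/(1+\eta)$. On $\Omega_\eta$, all benign pairs in $V$ have entries in
$$[\rho,(1+\eta)^3\rho]\subseteq[\rho,(1+7\eta)\rho].$$
All nonadjacent pairs do too.

Let $H=B\setminus N(I)$. Every pair in $I\cup H$ is benign or nonadjacent, so the distance bounds hold. Since $I$ is independent, $I\cap B\subseteq H$. Therefore $|I|\le f+|H|$ and $|N(I)|\ge h-|H|$, and the score is at most $f-h+2|H|$. By (8), $|H|\ge\Gamma/2$. ∎

### A.6 Proof of Lemma 3

*Proof.* Write $\gamma=\gamma_q$ and $U_\nu(x)=\int|x-y|^p\nu(dy)$. We identify a density with its measure. Reflection shows that $\Phi$ vanishes when one argument is even and the other is odd.

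(a) We use the following fact. If a continuous even function $U$ is outside the span of finitely many continuous even functions, then some even $e\in C_c(\mathbb R)$ integrates to $1$ against $U$ and to $0$ against the others. This holds because a linear functional that vanishes on the common kernel of finitely many functionals lies in their span. The same is true for odd functions.

Let $\bar\nu$ be the even part of $\nu$. We claim that $U_\gamma$ is outside the span of $1$ and the functions $U_{\bar\nu}$, $\nu\in\mathcal F$. Otherwise, $U_\lambda$ is constant for some $\lambda=\gamma-\sum_\nu c_\nu\bar\nu$. Dividing by $|x|^p$ and letting $x\to\infty$ gives $\lambda(\mathbb R)=0$. Then $\Phi(\lambda,\lambda)=\int U_\lambda\,d\lambda=0$, so $\lambda=0$ by (2). Outside a compact set, this expresses $e^{-qx^2/2}$ as a combination of functions $e^{-q'x^2/2}$ with $q'\ne q$, which is impossible. Hence there is an even $e\in C_c(\mathbb R)$ with
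$$\int e=0,\qquad\Phi(e,\gamma)=1,\qquad\Phi(e,\nu)=0\quad(\nu\in\mathcal F).$$

The odd part of each $U_\nu$ is $O(|x|^{p-1})$ at infinity. Since $p<2$, the function $x$ is outside the span of these odd parts. Hence there is an odd $v\in C_c(\mathbb R)$ with $\int xv(x)\,dx=1$ and $\Phi(v,\nu)=0$ for all $\nu\in\mathcal F$.

Set $P=\gamma+sv+te$. It has mass $1$, mean $s$ and the required values of $\Phi(P,\nu)$. Moreover,
$$\Phi(P,P)-\Phi(\gamma,\gamma)=2t+t^2\Phi(e,e)+s^2\Phi(v,v).$$
For small $s>0$, the right side has a root $t=O(s^2)$, and the density of $P$ is positive.

(b) For $a>0$, let $v_a$ be the signed measure with mass $1$ at $a$ and mass $-1$ at $-a$. Then $\Phi(v_a,v_b)=2|a-b|^p-2(a+b)^p$. The Gram determinant of $\Phi$ on $v_1,v_t$, for $0<t<1$, is
$$4\Big[(4t)^p-\big((1+t)^p-(1-t)^p\big)^2\Big].$$
The square is asymptotic to $4p^2t^2$, so the determinant is negative for small $t$. It remains negative after convolving both measures with a sufficiently narrow even probability density in $C_c(\mathbb R)$.

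An indefinite quadratic form on a plane vanishes on two distinct lines. The first moment is a nonzero linear functional on this plane, so it vanishes on at most one of them. We obtain an odd $v\in C_c(\mathbb R)$ with $\Phi(v,v)=0$ and $\int xv(x)\,dx=1$. Every $\gamma_{q'}$ is even, so $P=\gamma+sv$ works for small $s>0$. ∎

### A.7 Proof of Lemma 4

*Proof.* We introduce one control variable per pair and show that it mainly changes the distance of that pair.

*Step 1: controls.* Let $\tau=n^{-1-\beta/4}$ and $\chi_k^j=\operatorname{sign}(x_k^j-\operatorname{median}(\nu_j))$. These are independent uniform signs. Orient each pair that meets $\mathcal M$ once, as $(i,j)$ with $i\in\mathcal M$, and give it a variable $\omega_{ij}\in[-\tau,\tau]$. Set all other $\omega_{ij}$ to zero, and define
$$\mathbf g^i(\omega)=\mathbf x^i+\sum_j\omega_{ij}\boldsymbol\chi^j .$$
Only members of $\mathcal M$ move, and each coordinate moves by at most $n\tau=n^{-\beta/4}$.

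Let $h(z)=|z|^p$ for $|z|\le3\ln d$, continued along its tangents. This function is convex and $K$-Lipschitz with $K=p(3\ln d)^{p-1}$. With probability $1-o(1)$, all $|x_k^i|\le\ln d$. On this event, the table entry of an oriented pair $(i,j)$ equals
$$W_{ij}(\omega)=\sum_kh(z_k+u_k),$$
where
$$z_k=x_k^i-x_k^j,\qquad u_k=\omega_{ij}\chi_k^j+u_k',\qquad u_k'=\sum_{l\ne i,j}(\omega_{il}-\omega_{jl})\chi_k^l .$$
We analyze $W_{ij}$ without conditioning on this event.

*Step 2: mean response.* Fix $\omega$ and drop the index $k$. The variable $u'$ is centered and independent of $(x^i,x^j)$. Put $t=\tau+|u'|$. For large $n$, we have $|u|\le t\le1$ and $\mathbb Et^2\le10n\tau^2$. With $h'$ the right derivative, convexity gives
$$0\le h(z+u)-h(z)-h'(z)u\le t\,[h'(z+t)-h'(z-t)].$$
The density of $z$ at $y$ is at most $Ce^{-y^2/4}$. The measure $h''$ is at most the distributional second derivative of $|y|^p$, which is locally finite and has polynomial growth. Since $t$ is independent of $z$,
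$$\mathbb E[h'(z+t)-h'(z-t)\mid t]=\int\Pr(|z-y|\le t\mid t)\,h''(dy)\le Ct.$$
Consequently,
$$\mathbb E[W_{ij}(\omega)-W_{ij}(0)]=-d\,a_{ij}\omega_{ij}+O(dn\tau^2),\qquad a_{ij}=-\mathbb E[h'(z)\chi^j]. \tag{9}$$
The error term is $o(d\tau)$.

Let $\psi(z)=p|z|^{p-1}\operatorname{sign}z$. By dominated convergence, $a_{ij}$ tends to $-\mathbb E[\psi(x^i-x^j)\chi^j]$. The function $y\mapsto\mathbb E\psi(x^i-y)$ is strictly decreasing, because $\nu_i$ has a positive density. The sign $\chi^j$ is centered and increases with $x^j$. Hence the limit is positive. There are finitely many pairs of laws, so $a_{ij}\ge a$ for a constant $a>0$ and all large $n$.

*Step 3: uniform fluctuations.* For fixed $\omega$, the terms $h(z_k+u_k)-h(z_k)$ are IID and bounded in absolute value by $K|u_k|$. Each $u_k$ is a Rademacher sum with variance at most $4n\tau^2$. The centered terms therefore have sub-Gaussian norm $O(K\tau\sqrt n)$. Hoeffding's inequality shows that $W_{ij}(\omega)-W_{ij}(0)$ is within $CKn\tau\sqrt{d\ln d}$ of its mean, except with probability $d^{-10n}$.

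The function $W_{ij}$ depends on at most $2n$ controls. A grid of mesh $\tau/d$ on these controls has at most $(2d+1)^{2n}$ points. Moving to the nearest grid point changes $W_{ij}$ and its mean by at most $2Kn\tau$. By a union bound over pairs and grid points, with probability $1-o(1)$ the deviation is $O(Kn\tau\sqrt{d\ln d})$ for all pairs and all $\omega$. This is $o(d\tau)$, since $n\le d^{1/(2+\beta)}$.

*Step 4: exact solution.* By (3) and the hypothesis on $T$,
$$|W_{ij}(0)-T_{ij}|\le2n^{\beta/8}\sqrt d\le2n^{-\beta/8}d\tau .$$
Together with (9) and Step 3, this gives
$$W_{ij}(\omega)-T_{ij}=-d\,a_{ij}\omega_{ij}+o(d\tau),$$
uniformly over the pairs, the controls and the admissible targets. The left side is continuous in $\omega$, positive on the face $\omega_{ij}=-\tau$, and negative on the face $\omega_{ij}=\tau$.

The Poincaré–Miranda theorem [18] states that continuous functions on a cube, one per coordinate and each with opposite signs on its pair of faces, have a common zero. The lexicographically smallest common zero is a measurable choice and gives the required vectors. ∎
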